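# The Optimal Probability Guarantee of Truthful Mechanisms for Online Weighted Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In online weighted bipartite matching, unit-demand bidders arrive in random order, and each must immediately be given at most one of $m$ items. Without incentives, the secretary bound of $1/e$ holds in two senses: as a fraction of the optimal welfare, and as the probability of serving any given bidder who is served in every optimal matching. Reiffenhäuser showed that the first guarantee survives truthfulness. We show that the second does not, if truthfulness is required for every arrival order.

As $m\to\infty$, the best probability that a universally truthful mechanism can guarantee is $(1+o(1))\sqrt{\pi/(2m)}$. For mechanisms that are truthful in expectation over their own coins, it is $(1+o(1))\ln\ln m/\ln m$. For universally truthful mechanisms, the order $m^{-1/2}$ is already optimal on transversal matroids with private edges, and with $B$ copies of each item the optimum is $\Theta(m^{-1/(B+1)})$. The impossibility results make no computational assumptions and place no restrictions on payments.

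## 1 Introduction

A seller has $m$ different items and meets $n$ bidders in uniformly random order. Each bidder wants at most one item and reports his private valuation on arrival. The seller must decide on the spot what he gets.

For a single item this is the secretary problem, and the classical threshold rule makes two promises. To society it promises a $1/e$ fraction of the optimal welfare. To the highest bidder it promises the item with probability $1/e$. Charging the threshold as a price keeps both promises and makes the rule truthful.

For many items, both promises can be kept if incentives are ignored [9, 18]. Reiffenhäuser [14] proved that the first can also be kept truthfully. Her mechanism computes VCG prices for all bidders seen so far, but only on the items that are still unsold. As a result, a bidder whose favourite item is gone starts to compete for his second choice. This costs nothing in the welfare guarantee, but it can shut out the bidder who should receive that second choice.

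We show that every truthful mechanism has this defect, and we determine how large it must be. Suppose a bidder of modest value should receive item $b$, which is also the second choice of many stronger bidders. Whenever $b$ is offered at a price he can afford, the first choices of the stronger bidders must be offered too, or they will take $b$. These items then start to sell. As soon as a strong bidder finds his first choice sold, he takes $b$. By the birthday paradox, this happens after $b$ has been on offer for about a $1/\sqrt m$ fraction of the time.

A proof must deal with mechanisms that choose adaptively when to offer $b$, and that occasionally risk withholding a first choice. We handle the first issue with an independency property that holds for every mechanism. We handle the second by comparing each run with another in which the risk is punished.

## 2 Related Work

The bound of $1/e$ for one item is classical [5]. For weighted bipartite matching in random order, Korula and Pál [11] gave an $8$-competitive algorithm, and Kesselheim et al. [9] an $e$-competitive one. Krysta and Vöcking [12] obtained a logarithmic ratio truthfully, which Reiffenhäuser [14] improved to $e$. Later truthful mechanisms treat interdependent values [7] and XOS bidders [4, 15]. All of these results concern total welfare.

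Guarantees for each single element of the optimum were studied systematically by Soto, Turkieltaub and Verdugo [18] under the name *probability-competitiveness*. They showed that the algorithm of [9] is $e$-probability-competitive on transversal matroids. The recent solutions of the matroid secretary problem are of this type: Singla [17] obtained probability $1/4$, and Huang [8] obtained $1/e$, for every matroid. We know of no earlier bounds that separate truthful mechanisms from algorithms in this measure.

Other impossibility results for incentives in online matching concern different models. In Feldman et al. [6], the items arrive online and the bidders stay. Chakraborty and Gupta [2] study incentives over arrival times. Dobzinski and Dughmi [3] separated universal truthfulness from truthfulness in expectation offline, under limits on communication.

Our main contribution is the impossibility results. The mechanism that matches them is assembled from known parts:

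- VCG payments on the revealed part of the instance, used for online packing by Kesselheim et al. [10];
- the backward analysis of [9];
- the dummy bidders of [14];
- scaling down a VCG outcome by a lottery, as in Lavi and Swamy [13].

## 3 Notation and Preliminaries

**Problem Definition.** There is a set $J$ of $m$ items with $B$ copies each, where $B=1$ unless stated otherwise. The number $n$ of bidders is known. Bidder $i\in I$ has a valuation $v_i\in\mathbb R_{\ge0}^J$, and value $0$ for receiving nothing, written $\bot$. The bidder arriving in step $t$ is $i_t$, and $I_t=\{i_1,\dots,i_t\}$. On arrival he is irrevocably given at most one copy of one item.

We write $OPT(I')$ for the optimal welfare of the bidders $I'\subseteq I$ with the full supply, and $OPT^{-j}(I')$ if one copy of $j$ is removed. We also write $(d)_q=d(d-1)\cdots(d-q+1)$.

**The Benchmark.** A bidder is *served* if he receives an item of positive value to him. He is *essential* if he is served in every optimal matching. Equivalently, his offline VCG utility
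$$U_i=OPT(I)-OPT(I\setminus\{i\})$$
is positive. A mechanism has *probability guarantee* $c$ if, on every instance with the given $m$ and $B$, it serves every essential bidder with probability at least $c$.

We use Shapley's theorem [16] that $OPT$ is submodular in the set of bidders. It gives
$$OPT(I')-OPT(I'\setminus\{i\})\ge U_i\qquad\text{for } i\in I'\subseteq I.\tag{1}$$

**Strategic Setting.** Utility is value minus payment.

- A deterministic mechanism is *truthful* if, for every arrival order and all reports of the others, reporting truthfully maximizes a bidder's utility.
- A *universally truthful* mechanism is a distribution over such mechanisms. The mechanism of [14] is of this kind.
- A mechanism is *truthful in expectation* if, for every arrival order and all reports of the others, reporting truthfully maximizes expected utility over the mechanism's coins.

Let $c_{\rm univ}(m,B)$ and $c_{\rm exp}(m,B)$ be the suprema of the probability guarantees in the last two classes.

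## 4 Our Results

Without incentives, the guarantee $1/e$ is attainable for every $m$. Section 9 recalls the argument. Our main theorem gives the corresponding value for universally truthful mechanisms, including its leading constant.

**Theorem 1.** *As $m\to\infty$,* $\quad c_{\rm univ}(m,1)=(1+o(1))\sqrt{\dfrac{\pi}{2m}}$.

Lotteries reduce the loss exponentially, but they do not remove it.

**Theorem 2.** *For fixed $B$ and $m\to\infty$,* $\quad c_{\rm exp}(m,B)=(1+o(1))\,\dfrac{B\ln\ln m}{\ln m}$.

Items with multiplicities are suggested as a further direction in [14]. Under universal truthfulness, a constant guarantee is possible exactly when $B=\Omega(\log m)$.

**Theorem 3.** *For all $m\ge2$ and $B\ge1$,* $\quad\frac1{44}\,m^{-1/(B+1)}\le c_{\rm univ}(m,B)\le19\,m^{-1/(B+1)}$.

Finally, the loss already occurs on transversal matroids whose edges are private.

**Theorem 4.** *Let $B=1$, and allow only valuations and reports that have one common value on at most two items and are zero elsewhere. The best probability guarantee of a universally truthful mechanism is $\Theta(m^{-1/2})$. This remains true if the guarantee is required only when all bidders can be served simultaneously.*

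The impossibility results do not assume individual rationality, and they allow payments to be postponed to the end. The matching mechanism charges nonnegative payments on arrival and never gives a truthful bidder negative utility. With the stated probability, it even gives bidder $i$ his full VCG utility $U_i$.

## 5 The Mechanism

As in [14], we add dummy bidders of value zero at uniformly random positions, so $n$ may be taken as large as we like. For a set $I'$ of at least $mB$ bidders, let $M(I')$ be an optimal matching that assigns all $mB$ copies. Ties are broken by the bidders' names, so $M(I')$ does not depend on the arrival order.

> **Algorithm 1** (parameters $\beta\in(0,1)$ and an integer $T\ge B$)
>
> - For each item, prepare a row of $T$ tickets. Secretly declare a uniformly random set of $B$ of them *winning*.
> - For $t\le k=\lfloor\beta n\rfloor$, only observe the reports. We assume $k\ge mB$.
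> - For $t>k$:
>   1. Set $p_j(t)=OPT(I_{t-1})-OPT^{-j}(I_{t-1})$ for $j\in J$, and $p_\bot(t)=0$.
>   2. Let $j_t\in J\cup\{\bot\}$ be what $i_t$ receives in $M(I_t)$.
>   3. Call an option *open* if it is $\bot$ or an item with a ticket left. If $j_t$ is open, choose it. Otherwise choose an open $j$ maximizing $v_{i_t}(j)-p_j(t)$.
>   4. If an item was chosen, give $i_t$ its next ticket. If the ticket is winning, he receives a copy and pays its price.

**Feasibility and Truthfulness.** At most $B$ copies of each item are given out. By the definition of the prices,
$$OPT(I_t)-OPT(I_{t-1})=\max_{j\in J\cup\{\bot\}}\big(v_{i_t}(j)-p_j(t)\big),\tag{2}$$
and $j_t$ attains the maximum. So a truthful bidder always gets a best open option. His report affects neither the prices nor which options are open.

The choice of tickets never depends on which of them win, so each ticket handed out wins with probability $B/T$. Hence the mechanism is truthful in expectation. For $T=B$ it is universally truthful.

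**Lemma 1.** *Let $X_\tau$ be Poisson with mean $B\ln(\tau/\beta)$, and let*
$$G=\frac BT\int_\beta^1\Pr[X_\tau\le T]^{m-1}\,\Pr[X_\tau\le T-1]\,d\tau .$$
*For every $\varepsilon>0$, with enough dummy bidders, each essential bidder $i$ obtains utility at least $U_i$ with probability at least $G-\varepsilon$.*

*Proof.* Condition on $i=i_t$ for some $t>k$, and on the set $I_t$. By (1) and (2), $j_t$ is an item and $v_i(j_t)-p_{j_t}(t)\ge U_i$. If no item occurs more than $T$ times among $j_{k+1},\dots,j_t$, then the mechanism follows all these choices, and $i$ gets a ticket for $j_t$.

Reveal the earlier arrivals backwards. Given $I_{t'}$ and all later arrivals, $i_{t'}$ is uniform in $I_{t'}$, and $M(I_{t'})$ gives each item to exactly $B$ bidders. Thus $j_{k+1},\dots,j_{t-1}$ are independent, with $\Pr[j_{t'}=j]=B/t'$ for every item $j$, whatever the instance.

As $n\to\infty$ with $t/n\to\tau$, the numbers of occurrences of the $m$ items therefore converge to independent copies of $X_\tau$. Averaging over $t$, using bounded convergence, and multiplying by $B/T$ proves the lemma. ∎

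**Choice of Parameters.** The following three choices give the positive halves of all four theorems. We use $\Pr[X\ge q]\le(e\lambda/q)^q$ for a Poisson variable $X$ of mean $\lambda$.

*Theorems 1 and 4.* Let $B=T=1$ and substitute $\tau=\beta e^\lambda$. Since $\ln(1+\lambda)\ge\lambda-\lambda^2/2$,
$$G=\beta\int_0^{\ln(1/\beta)}\big((1+\lambda)e^{-\lambda}\big)^{m-1}d\lambda\ \ge\ \beta\int_0^{\ln(1/\beta)}e^{-m\lambda^2/2}\,d\lambda .$$
For $\beta=\exp(-m^{-1/4})$, the right side is $(1-o(1))\sqrt{\pi/(2m)}$.

*Theorem 2.* Fix $\varepsilon\in(0,1)$, and let $\beta=\varepsilon$ and $T=\lceil(1+\varepsilon)\ln m/\ln\ln m\rceil$. The Poisson means are at most $B\ln(1/\varepsilon)$, so $m\Pr[X_\tau\ge T]\to0$ uniformly in $\tau$. Hence $G\ge(1-\varepsilon-o(1))B/T$. Now let $\varepsilon\to0$.

*Theorem 3.* Let $T=B$ and $\beta=1-\delta$, where $\delta=m^{-1/(B+1)}/(8e)$. The means are at most $2B\delta$, so the integrand is at least $1-m(2e\delta)^{B+1}-(2e\delta)^B\ge1/2$. Hence $G\ge\delta/2\ge m^{-1/(B+1)}/44$.

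## 6 An Independency Property of All Mechanisms

### 6.1 Assumptions and Definitions

We turn to the impossibility results. Each uses a random instance whose bidders are named by a uniformly random bijection. The sequence of names in arrival order is then independent of the sequence of valuations, and we condition on it. For a universally truthful mechanism, we also condition on its coins.

What remains is a *rule*. For each history $h$ of earlier reports and each current report $v$, it specifies the probability $x_j(v\mid h)$ of receiving item $j$. In the universal case these probabilities are $0$ or $1$, and we call the rule *deterministic*.

Along any sequence of reports, the probabilities for one item sum to at most $B$. Adding the two incentive constraints between $v$ and $v'$, for any fixed later reports, cancels the payments. This gives *weak monotonicity* [1]:
$$(v-v')\cdot\big(x(v\mid h)-x(v'\mid h)\big)\ge0.\tag{3}$$
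We use no other consequence of truthfulness.

Every instance has a special item $b$ and a *target bidder*. His valuation $w$ is $1$ on $b$ and $0$ elsewhere. The remaining items are called *side items*.

**Definition 1.** Run the rule on the $N=n-1$ other bidders alone, in uniformly random order. Let $h_t$ be the history before step $t$, and put
$$y_t=x_b(w\mid h_t),\qquad Y=\sum_{t=1}^Ny_t .$$
For a deterministic rule, we call $t$ an *offer step* if $y_t=1$.

The target bidder enters this order at a uniformly random position. Therefore
$$\Pr[\text{the target bidder is served}]\le\frac{\mathbb E[Y]+1}{N}.\tag{4}$$
It suffices to bound the right side for every rule, on a random instance in which the target bidder is always essential.

**Definition 2.** Fix $H\ge4$ and put $\gamma=1-3/H$. For a side item $a$ and a *level* $\ell\ge1$, we define two valuations that vanish outside $\{a,b\}$:

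| | value of $a$ | value of $b$ |
|---|---|---|
| *flexible* bidder $f_{a,\ell}$ | $H^\ell$ | $H^\ell-2H^{\ell-1}$ |
| *rigid* bidder $s_{a,\ell}$ | $2H^\ell$ | $0$ |

Except in the proof of Theorem 2, we take $H=4$.

**Lemma 2.** *Suppose all bidders other than the target are flexible, rigid or zero. Suppose each side item has at most $B$ flexible bidders, and each of them has a higher level than every rigid bidder of that item. Then the target bidder is essential.*

*Proof.* Take an optimal matching without the target. Suppose some $f_{a,\ell}$ holds a copy of $b$. At most $B-1$ copies of $a$ are held by flexible bidders of $a$. So one copy is unassigned or is worth at most $2H^{\ell-1}$ to its holder. Moving $f_{a,\ell}$ to this copy raises his value by $2H^{\ell-1}$, so the welfare does not fall.

After repeating this, nobody derives value from $b$. Giving a copy to the target then adds $1$. ∎

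The next lemma says that offering $b$ forces the rule to offer the side items as well, unless it is willing to lose $b$.

**Lemma 3.** *Fix $h$, $a$ and $\ell$, and let $y=x_b(w\mid h)$ and $z=x_b(f_{a,\ell}\mid h)$. Then*
$$x_a(f_{a,\ell}\mid h)\ge\gamma y-2z\qquad\text{and}\qquad x_a(s_{a,\ell}\mid h)\ge\gamma y-2z .$$
*In particular, in an offer step of a deterministic rule, either $f_{a,\ell}$ would receive $b$, or each of $f_{a,\ell}$ and $s_{a,\ell}$ would receive $a$.*

*Proof.* We drop $h$ and the indices. Let $F=f(a)$ and $F'=f(b)$, so that $\gamma F\le F'-1<F'\le F$. Inequality (3) for $f$ and $w$ reads
$$F\big(x_a(f)-x_a(w)\big)+(F'-1)(z-y)\ge0,$$
which gives $x_a(f)\ge\gamma y-z$. For $s$ and $f$ it reads
$$F\big(x_a(s)-x_a(f)\big)-F'\big(x_b(s)-z\big)\ge0,$$
which gives $x_a(s)\ge x_a(f)-z$. ∎

### 6.2 The Dealing Lemma

A rule chooses its offer steps adaptively. We show that it still has no influence on who arrives in them. The idea is the one behind the puzzle of betting on the colour of the next card in a shuffled deck [19].

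Fix a deterministic rule, the $N$ bidders other than the target, and an integer $D\le N$. Shuffle these bidders into a uniformly random *deck* $c_1,\dots,c_N$. Generate the arrivals as follows.

Step $t$ is *marked* if fewer than $D$ steps have been marked so far and at least one of the following holds:

- $y_t=1$;
- the number of remaining steps, including $t$, equals the number of unused marks.

In a marked step, the top card of the remaining deck arrives. In every other step, the bottom card arrives.

**Lemma 4.**

1. *The arrival order is uniformly random.*
2. *Exactly $D$ steps are marked, and $c_1,\dots,c_D$ arrive in them, in this order.*
3. *If $Y\ge D$, then every marked step is an offer step.*
4. *For $i\le D$, the history before $c_i$ arrives is determined by the valuations of $c_1,\dots,c_{i-1}$ and $c_{D+1},\dots,c_N$.*

*Proof.* The marks can be recomputed from the arrival order, and hence so can the deck. The map from decks to orders is therefore a bijection, which proves 1.

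The number of unused marks never exceeds the number of remaining steps, which proves 2. In particular, only $c_{D+1},\dots,c_N$ are dealt from the bottom, which proves 4.

For 3, consider the first marked step with $y_t=0$, and suppose $d$ steps were marked before it. These are all the offer steps so far, and exactly $D-d-1$ steps follow. So $Y<D$. ∎

For a random instance we apply the lemma conditionally on the instance. By part 1, the distribution of $Y$ does not depend on $D$.

## 7 Implications and Proof Outline

By Lemma 4, a rule that offers $b$ at least $D$ times must offer it to each of $D$ uniformly random bidders. If $D$ is large, these bidders demand some side item more often than it is available. By Lemma 3, the rule then either sells $b$ or would have sold it to a slightly different bidder. The first case is rare because $b$ has limited supply. We reduce the second case to the first by changing the instance in a way the rule cannot yet see.

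We will repeatedly count disjoint groups of $q$ cards that lie within $d$ fixed deck positions. Sometimes we also impose a condition on the group's internal order, or on an independent coin belonging to the group. Since $(d)_{2q}/(N)_{2q}\le\big((d)_q/(N)_q\big)^2$, the indicators of different groups have nonpositive covariance. Any such count $Z$ therefore satisfies
$$\operatorname{Var}Z\le\mathbb EZ,\qquad\text{and so}\qquad\Pr[Z<\mathbb EZ/2]\le4/\mathbb EZ.\tag{5}$$

The next lemma turns this outline into a bound when constant factors do not matter.

**Lemma 5.** *Let $N=rq$ with $q\ge2$, and let the rule be deterministic. Suppose that for each $D$ with $q\le D\le N$ there is a random variable $Z\ge0$ such that*
$$\mathbb EZ=\frac r4\cdot\frac{(D)_q}{(N)_q},\qquad\operatorname{Var}Z\le\mathbb EZ,\qquad\mathbb E\big[Z\,\mathbf 1_{Y\ge D}\big]\le q .$$
*Then $(\mathbb E[Y]+1)/N\le13\,r^{-1/q}$.*

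*Proof.* By the inequalities of Chebyshev and Markov, $\Pr[Y\ge D]\le(4+2q)/\mathbb EZ\le4q/\mathbb EZ$.

For $\xi>0$, take $D=\lceil q-1+\xi N\rceil$. If $D\le N$, then $\mathbb EZ\ge r\xi^q/4$. If $D>N$, then $Y\ge D$ is impossible. In both cases
$$\Pr[Y\ge q-1+\xi N]\le(\xi_0/\xi)^q,\qquad\text{where }\xi_0=(16q/r)^{1/q}\le6r^{-1/q}.$$
Integrating $\min\{1,(\xi_0/\xi)^q\}$ gives $\mathbb EY\le q-1+2\xi_0N$. Hence $(\mathbb EY+1)/N\le1/r+12r^{-1/q}$. ∎

## 8 Proofs of the Main Theorems

### 8.1 Universal Truthfulness: Proof of Theorem 1

Fix $\varepsilon\in(0,1/4]$. Let $r=m-1$ and $K=\lfloor(1-\varepsilon)r\rfloor$. Choose $K$ of the $r$ side items uniformly at random and call them *double*. The others are *single*.

- A double item $a$ has the two bidders $s_{a,1}$ and $f_{a,2}$.
- A single item $a$ has the one bidder $f_{a,1}$.

Thus $N=r+K$, and the target bidder is essential by Lemma 2. All valuations are distinct, so the deck is uniformly distributed on the set $\Omega$ of all sequences of valuations that can arise in this way.

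Fix a deterministic rule and $D\le N$, and let $d=\lfloor(1-\varepsilon)D\rfloor$. We define three counts:

- $C$ is the number of double items whose bidders both lie in $c_1,\dots,c_d$, with the rigid one first.
- $S$ is the number of single items whose bidder lies in $c_{d+1},\dots,c_D$.
- $Q$ is the number of double items whose bidders both lie in $c_1,\dots,c_D$.

**Lemma 6.** $\mathbb E\big[C\,S\,\mathbf 1_{Y\ge D}\big]\le\mathbb E[Q]$.

*Proof.* Take a deck $\omega$ with $Y\ge D$, an item $a$ counted by $C$, and an item $a'$ counted by $S$. Their cards are
$$c_i=s_{a,1},\qquad c_j=f_{a,2},\qquad c_l=f_{a',1},\qquad\text{with } i<j\le d<l\le D .$$
By Lemma 4, these three arrive in offer steps, in this order.

Item $b$ is still on offer when $c_l$ arrives, so $c_j$ did not receive it. By Lemma 3, $c_j$ received $a$. Hence $c_i$ did not receive $a$. By Lemma 3 again, a bidder $f_{a,1}$ arriving in place of $c_i$ would have received $b$.

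Form a new deck $\omega'$ by replacing the three cards with
$$c_i=f_{a,1},\qquad c_j=f_{a',2},\qquad c_l=s_{a',1}.$$
Now $a$ is single and $a'$ is double. So $\omega'\in\Omega$, and $a'$ is counted by $Q(\omega')$. By part 4 of Lemma 4, the history before card $i$ is unchanged. Hence card $i$ receives $b$ in the run on $\omega'$.

The map $(\omega,a,a')\mapsto(\omega',a')$ is injective. Indeed, only one card of $\omega'$ receives $b$, and it determines $i$ and $a$. The item $a'$ determines $j$ and $l$, and then $\omega$ is known. Counting triples and pairs, and dividing by $|\Omega|$, proves the lemma. ∎

The means of the three counts are
$$\mu=\mathbb EC=\frac K2\cdot\frac{(d)_2}{(N)_2},\qquad\sigma=\mathbb ES=\frac{(D-d)(r-K)}N\ge\frac{\varepsilon^2D}2,\qquad\mathbb EQ=K\frac{(D)_2}{(N)_2}\le\frac{KD^2}{N^2}.$$
For $\xi>0$, put $D=\lceil\xi N/\sqrt K\rceil$ and $\phi_m(\xi)=\Pr[Y\ge D]$. Since $Y$ is an integer,
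$$\frac{\sqrt K}{N}\,\mathbb EY=\int_0^\infty\phi_m(\xi)\,d\xi .$$

**The limit.** Fix $\xi$ and let $m\to\infty$. The $q$-th factorial moment of $C$ is
$$\frac{(K)_q\,(d)_{2q}}{2^q\,(N)_{2q}}\ \longrightarrow\ \left(\frac{(1-\varepsilon)^2\xi^2}2\right)^q .$$
So $C$ converges in distribution to a Poisson variable of mean $(1-\varepsilon)^2\xi^2/2$. Moreover, $\mathbb EQ\to\xi^2$ and $\sigma\to\infty$. By (5) and Lemma 6,
$$\phi_m(\xi)\le\Pr[C=0]+\frac4\sigma+\frac{2\,\mathbb EQ}\sigma\ \longrightarrow\ e^{-(1-\varepsilon)^2\xi^2/2}.$$

**A uniform tail bound.** Let $\xi\ge3$. We may assume $D\le N$, since otherwise $\phi_m(\xi)=0$. Then $\xi\le\sqrt K$, so $D\ge\xi\sqrt K\ge\xi^2\ge9$, and therefore $d-1\ge D/2$. It follows that $\mu\ge KD^2/(8N^2)\ge\xi^2/8$ and $\mathbb EQ\le8\mu$. By (5) and Lemma 6,
$$\phi_m(\xi)\le\frac4\mu+\frac4\sigma+\frac{4\,\mathbb EQ}{\mu\sigma}\le\frac{32+72/\varepsilon^2}{\xi^2}.$$

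Both estimates hold uniformly over rules, and the second is integrable on $[3,\infty)$. The reverse Fatou lemma gives
$$\limsup_{m\to\infty}\frac{\sqrt K}N\,\mathbb EY\le\int_0^\infty e^{-(1-\varepsilon)^2\xi^2/2}\,d\xi=\frac{\sqrt{\pi/2}}{1-\varepsilon}.$$
By (4), $\limsup\sqrt m\,c_{\rm univ}(m,1)\le(1-\varepsilon)^{-3/2}\sqrt{\pi/2}$. Letting $\varepsilon\to0$ completes the proof. ∎

### 8.2 Truthfulness in Expectation: Proof of Theorem 2

A lottery can divide a side item among several bidders. We therefore replace each pair of bidders by a long increasing chain.

Let $r=m-1$, and let $L$ be the largest integer with $L^4\cdot L!\le r$. Then $L=(1+o(1))\ln m/\ln\ln m$. Each side item $a$ has $L$ bidders, called slots $(a,1),\dots,(a,L)$, and an independent uniform *height* $\ell_a\in\{1,\dots,L\}$. Slot $(a,\ell)$ has valuation

- $s_{a,\ell}$ if $\ell<\ell_a$,
- $f_{a,\ell}$ if $\ell=\ell_a$,
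- zero if $\ell>\ell_a$.

Thus $N=rL$, and the target bidder is essential by Lemma 2.

Call $a$ *ascending* if $\ell_a=L$ and its slots arrive in increasing order. Side items are ascending independently, each with probability $\rho=1/(L\cdot L!)$, and $\rho r\ge L^3$. Let $A_t$ indicate that the slot arriving in step $t$ belongs to an ascending item.

**The supply constraints.** Let $z_{a,\ell}=x_b(f_{a,\ell}\mid h)$, where $h$ is the history before slot $(a,\ell)$ arrives. Fix the order of all slots and the heights of the other items. If the slots of $a$ arrive in increasing order, then $h$ is the same for $\ell_a=L$ as for $\ell_a=\ell$. These two heights are equally likely, so
$$\mathbb E\big[z_{a,\ell}\,\mathbf 1_{a\text{ ascending}}\big]\le\mathbb E\big[z_{a,\ell}\,\mathbf 1_{\ell_a=\ell}\big].$$
Summed over $a$ and $\ell$, the right side is the expected number of copies of $b$ given to flexible bidders. This is at most $B$.

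Now apply Lemma 3 to every slot of every ascending item. Each such item has only $B$ copies, so
$$\gamma\,\mathbb E\sum_ty_tA_t\le B\rho r+2B.\tag{6}$$

**The rule cannot avoid ascending items.** The order of the slots consists of two independent parts. One is the sequence $\kappa_1,\dots,\kappa_N$ of side items to which the arriving slots belong. The other is the internal order of each item's slots.

Condition on all heights, all internal orders, and $\kappa_1,\dots,\kappa_{t-1}$. This determines $y_t$. The conditional expectation of $A_t$ is
$$\theta_t=\frac1{N-t+1}\sum_{a\text{ ascending}}R_a,$$
where $R_a\le L$ counts the slots of $a$ that have not arrived before step $t$.

The numbers $R_a$ depend only on $\kappa$ and sum to $N-t+1$. The set of ascending items is independent of $\kappa$. So, given $\kappa$, the variable $\theta_t$ has mean $\rho$ and variance at most $\rho L/(N-t+1)$. Since $0\le y_t\le1$,
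$$\mathbb E[y_tA_t]=\mathbb E[y_t\theta_t]\ge\rho\,\mathbb Ey_t-\sqrt{\frac{\rho L}{N-t+1}} .$$
Summing over $t$ gives $\mathbb E\sum_ty_tA_t\ge\rho\,\mathbb EY-2\sqrt{\rho LN}$. Together with (6),
$$\frac{\mathbb EY}N\le\frac B{\gamma L}\left(1+\frac2{\rho r}\right)+\frac2{\sqrt{\rho r}}=(1+o(1))\frac B{\gamma L}.$$
Apply (4), and then let $H\to\infty$, so that $\gamma\to1$. ∎

### 8.3 Multiplicities: Proof of Theorem 3

Each of the $r=m-1$ side items has $q=B+1$ slots. One is *low*, one is *spare*, and the other $B-1$ have valuation $f_{a,2}$. An independent fair coin decides whether $a$ is *crowded*.

- If $a$ is crowded, the low slot has valuation $s_{a,1}$ and the spare slot has $f_{a,2}$.
- Otherwise, the low slot has $f_{a,1}$ and the spare slot has valuation zero.

The target bidder is essential by Lemma 2. Fix a deterministic rule and $D$. Let $Z$ count the crowded items whose slots all lie in $c_1,\dots,c_D$, with the low slot before the spare slot. Its mean is the one required in Lemma 5, and (5) bounds its variance.

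Let $W_1$ count the bidders of level $2$ who receive $b$. Let $W_2$ count the crowded items $a$ whose low slot arrives before the spare slot, in a step in which $f_{a,1}$ would have received $b$.

Suppose $Y\ge D$. Then the $B+1$ bidders of an item counted by $Z$ all arrive in offer steps, and they cannot all receive that item. By Lemma 3, $Z\le W_1+W_2$.

If $a$ is counted by $W_2$, flip its coin and keep the arrival order of the slots. The history before the low slot is unchanged, so the low slot now receives $b$. Hence $\mathbb EW_2$ is at most the expected number of bidders of level $1$ who receive $b$. This gives $\mathbb E[W_1+W_2]\le B\le q$.

By Lemma 5 and (4), $c_{\rm univ}(m,B)\le13(m-1)^{-1/(B+1)}\le19\,m^{-1/(B+1)}$. ∎

### 8.4 Transversal Matroids: Proof of Theorem 4

Form $r=\lfloor(m-1)/2\rfloor$ disjoint pairs of side items. Each pair $P$ has two bidders:

- $g_P$ has value $3$ for both items of $P$.
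- $u_P$ has value $2$ for $b$ and for one item $a_P\in P$, chosen by an independent fair coin.

All bidders, including the target, can be served simultaneously. So all of them are essential.

Fix a deterministic rule, and consider an offer step in which $u_P$ would not receive $b$. Inequality (3) for $u_P$ and $w$ gives $2x_{a_P}(u_P)\ge1$, so $u_P$ would receive $a_P$. Write $P=\{a_P,a'\}$. Inequality (3) for $g_P$ and $u_P$ then gives $x_{a_P}(g_P)+3x_{a'}(g_P)\ge1$, so $g_P$ would receive an item of $P$.

Let $e_P$ be the item of $P$ that $g_P$ receives, or a fixed item of $P$ if he receives neither. Let $V$ count the pairs whose bidders both lie in $c_1,\dots,c_D$, with $g_P$ first. Let $Z$ count those among them with $a_P=e_P$.

The coin of $P$ does not affect the run until $u_P$ arrives. Fixing the positions of the bidders in the deck and revealing each coin at that moment shows that $Z$ is conditionally binomial with parameters $V$ and $1/2$. Hence, using (5) for $V$,
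$$\mathbb EZ=\frac r4\cdot\frac{(D)_2}{(N)_2},\qquad\operatorname{Var}Z=\frac{\mathbb EV+\operatorname{Var}V}4\le\mathbb EZ .$$

Let $W_1\le1$ count the bidders $u_P$ who receive $b$. Let $W_2$ count the pairs for which $g_P$ arrives first, in a step in which $u_P$ would have received $b$. Exchanging the arrival positions of $g_P$ and $u_P$ shows that $\mathbb EW_2\le\mathbb EW_1\le1$.

Suppose $Y\ge D$, and let $P$ be counted by $Z$ but not by $W_2$. Then $g_P$ receives $e_P=a_P$. Later, $u_P$ arrives in an offer step and cannot receive $a_P$, so he receives $b$. Thus $Z\le W_1+W_2$ whenever $Y\ge D$.

By Lemma 5 with $q=2$ and by (4), the guarantee is at most $13/\sqrt r$. ∎

## 9 Discussion and Outlook

**Bidders Who Do Not Know the Order.** It matters that truthfulness is required for each arrival order. Take Algorithm 1 with $B=T=1$, but give the bidder nothing when $j_t$ is sold. This is the algorithm of [9] with VCG payments.

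By the backward argument in Lemma 1, given $I_t$ and $i_t$, every item is unsold with probability exactly
$$\prod_{t'=k+1}^{t-1}\left(1-\frac1{t'}\right)=\frac k{t-1}.$$
So by (2), truthful reporting is optimal on average over the order of the earlier bidders. The probability guarantee is at least $\frac kn\sum_{t=k+1}^n\frac1{t-1}$. This is the classical secretary expression, which is at least $1/e$ for the best $k$. For $B=1$ we obtain the following picture.

| Truthful reporting must be optimal | Probability guarantee |
|---|---|
| on average over order and coins | $1/e$ is attainable |
| for each order, on average over coins | optimum $\sim\ln\ln m/\ln m$ |
| for each order and all coins | optimum $\sim\sqrt{\pi/(2m)}$ |

**Utilities.** In all our instances, the target bidder has VCG utility $1$ and value at most $1$. If payments are nonnegative, his expected utility is at most his probability of being served. Together with Lemma 1, this shows that Theorems 1 to 3 also describe the largest fraction of his VCG utility that such mechanisms can promise every bidder in expectation.

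**Welfare and Probability Together.** Run Algorithm 1 with probability $\varepsilon$, using the parameters for Theorem 1, and run the mechanism of [14] otherwise. The result is universally truthful, keeps a $1-\varepsilon$ fraction of the welfare guarantee of [14], and has probability guarantee $\Omega(\varepsilon/\sqrt m)$. We do not know the exact trade-off between the two constants.

**Restricted Weights and Multiplicities.** The proof of Theorem 2 uses bidders who value two items differently. We leave open the best guarantee for truthfulness in expectation on transversal matroids with private edges. The leading constant in Theorem 3 for $B\ge2$ is also open.

## 10 Conclusion

Reiffenhäuser's theorem shows that truthfulness costs nothing in the welfare guarantee for random-order matching. The theorem cannot be strengthened to a constant guarantee for each essential bidder, although such a guarantee holds for one item and for non-strategic bidders. The optimal probability is asymptotic to $\sqrt{\pi/(2m)}$ under universal truthfulness and to $\ln\ln m/\ln m$ under truthfulness in expectation. Both values are attained asymptotically by VCG prices computed on the full supply.
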